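# Online learning of convex sets with few hull computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halving learns the convex sets of an $n$-point convexity space of VC dimension $d$ with $\mathcal O(d\log n)$ mistakes, but its known implementation takes about $n^{d+1}$ convex hull computations. We show that randomisation removes $d$ from this exponent, and we nearly determine the price. For every integer $1\le k\le d$, with $\ell=d/k$, we give a learner that uses $n^{\mathcal O(k)}$ hull computations per round and makes $(2\ell)^{\mathcal O(\sqrt\ell)}\,k\log n$ mistakes in expectation. For $d\ge100k$ and large $n$, any learner that sees the space only through $n^k$ hull computations per round makes $2^{\Omega(\sqrt\ell)}\,k\log n$ expected mistakes in the worst case. For fixed $d$, our approach achieves $\mathcal O(\log n)$ mistakes with $\mathcal O(n^{1+\varepsilon})$ hull computations over $n$ rounds, whereas deterministic learners in this model need $n^{d-2-o(1)}$. The upper bounds extend to halfspaces without any separation axiom, with the Radon number $r$ in place of $d$ and an additional factor $2^r$ in the runtime.

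**Keywords:** online learning · convexity spaces · oracle complexity

## 1 Introduction

We ask how much computation is needed to learn a convex set online. Thiessen and Gärtner [16] showed that Halving can be run on any finite convexity space, given a routine for convex hulls. For halfspaces they obtained a similar result under the separation axiom $S_4$. Both implementations list the version space, so the VC dimension $d$ appears in the exponent of the runtime. They proposed sampling as a possible remedy and left general efficient algorithms as future work.

We answer this question in the model of those two results, where the learner accesses the space by computing hulls. A randomised learner with a polynomial runtime, of degree independent of $d$, achieves $(2d)^{\mathcal O(\sqrt d)}\log n$ expected mistakes on the convex sets of every convexity space. This includes the geodesically convex sets of arbitrary weighted graphs. Three unconditional lower bounds show that the result is close to the best possible in this model:

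- Randomisation is necessary.
- A factor $2^{\Omega(\sqrt d)}$ in the mistake bound is necessary.
- For polylogarithmic $d$, polynomially many hull computations cannot prevent $n^{1-\varepsilon}$ mistakes. The same holds for halfspaces with polylogarithmic Radon number.

Work following [16] obtained efficient learners from the structure of particular convexities. Bressan et al. [5] learn monophonic halfspaces online, and Sokolov et al. [14] learn geodesic halfspaces when the learner chooses the order of the vertices. For general hypothesis spaces, the closest upper bound we know is by Attias et al. [3]. It uses $\mathcal O(n^{d+1})$ consistency checks on a known sequence of $n$ points. Section 5.1 compares our results with this and other work on oracle-based learning.

## 2 Background

We fix the learning model and describe a common framework for convex sets and halfspaces. Logarithms have base 2 unless stated otherwise, and $[m]=\{1,\dots,m\}$.

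### 2.1 Online learning

We work in the realisable mistake bound model [11]. The learner knows a set $X$ of $n\ge2$ points, and an unknown *target* $C\subseteq X$ contains the positive ones. In each round, an opponent presents a point, and the learner predicts its label and is then told the truth. Our upper bounds allow the opponent to react to earlier predictions. Our lower bounds use sequences that are fixed in advance.

A *sample* is a pair $(A,B)$ of sets of positive and negative points. Halving predicts by a majority vote over all consistent hypotheses. By the Sauer–Shelah lemma, it makes $\mathcal O(d\log n)$ mistakes on a hypothesis space of VC dimension $d$. The *trivial learner* only memorises labels and makes at most $n$ mistakes.

### 2.2 Convexity spaces

A finite *convexity space* $(X,\mathcal C)$ is given by an intersection-closed family $\mathcal C\subseteq2^X$ of *convex sets* that contains $\emptyset$ and $X$ [17]. The *hull* $\sigma(A)$ is the smallest convex set containing $A$. A *halfspace* is a convex set with a convex complement. The *Radon number* $r$ is the least integer such that every set of $r$ points can be split into two parts with intersecting hulls.

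In the *hull model*, the learner knows $X$ and obtains information on $\mathcal C$ by evaluating $\sigma$ on sets of its choice. We refer to each evaluation as a *hull call*.

**Definition 1.** *A consistency test is a family $\mathcal K$ of pairs of disjoint subsets of $X$ that is closed under taking subsets in both coordinates and contains $(C,X\setminus C)$ for the target $C$. A set $S$ is free for the sample $(A,B)$ if*
$$(A\cup S',\;B\cup(S\setminus S'))\in\mathcal K\qquad\text{for all }S'\subseteq S.$$
*We denote the family of these sets by $\Delta(A,B)$. The dimension of $\mathcal K$ is the largest size of a set in $\Delta(\emptyset,\emptyset)$.*

For a correctly labelled sample, $\Delta(A,B)$ is a *complex*: it contains $\emptyset$ and is closed under taking subsets. Its sets avoid $A\cup B$, and it can only shrink as the sample grows.

**Proposition 2.** *For convex targets there is a consistency test of dimension $\mathrm{VC}(\mathcal C)$ for which $|S|+1$ hull calls decide whether $S$ is free. For halfspace targets there is one of dimension $r-1$ for which $2^r$ hull calls suffice.*

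*Proof.* For convex sets, accept $(A,B)$ if $\sigma(A)\cap B=\emptyset$. The free sets of the empty sample are the shattered sets. As $\sigma$ is monotone, $S$ is free exactly when $\sigma(A\cup S)\cap B=\emptyset$ and $x\notin\sigma(A\cup(S\setminus\{x\}))$ for all $x\in S$.

For halfspaces, accept $(A,B)$ if $\sigma(A)\cap\sigma(B)=\emptyset$. The dimension is $r-1$ by definition. Larger sets are not free, and for the others we check at most $2^{r-1}$ pairs. □

The second test may accept pairs that no halfspace separates. This does not affect our analysis, and it avoids the halfspace separation problem, which is NP-hard on graphs [13].

## 3 Learning with few hull computations

Our learner works in phases. In each phase it samples free sets and predicts in such a way that few mistakes destroy all of them. The main step is to show that only few phases are possible. Throughout this section, the consistency test has dimension at most $d$. Table 1 summarises our bounds for convex sets.

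Table 1: Bounds for convex sets in the hull model, with $\ell=d/k$ and $n$ large

| | hull calls | (expected) mistakes |
|---|---|---|
| Halving [16] | $\mathcal O(n^{d+1})$ per round | $\mathcal O(d\log n)$ |
| Corollary 7 | $n^{\mathcal O(k)}$ per round | $(2\ell)^{\mathcal O(\sqrt\ell)}k\log n$ |
| any learner, $d\ge100k$ | $n^k$ per round | $2^{\Omega(\sqrt\ell)}k\log n$ |
| Theorem 8, $d$ fixed | $\mathcal O(n^{1+\varepsilon})$ over $n$ rounds | $\mathcal O(\log n)$ |
| any deterministic learner, $d\ge 3$ fixed | needs $n^{d-2-o(1)}$ in total | for $\mathcal O(\log n)$ |
| any learner, some polylogarithmic $d$ | polynomially many | at least $n^{1-\varepsilon}$ |

### 3.1 Halving on free sets

Given sets $S_1,\dots,S_K$, let $w(A,B)$ be the number of pairs $(i,F)$ with $S_i\subseteq F\in\Delta(A,B)$. The following inequality is the usual argument behind Pajor's lemma [12]. Alon et al. [1] use it in a similar way for partial concept classes.

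**Lemma 3.** *For every $x\notin A\cup B$,*
$$w(A\cup\{x\},B)+w(A,B\cup\{x\})\le w(A,B).$$

*Proof.* Every pair $(i,F)$ counted on the left is counted on the right and has $x\notin F$. If it is counted twice on the left, then $F\cup\{x\}\in\Delta(A,B)$. In that case the right side also counts $(i,F\cup\{x\})$. □

Thus, if we predict the label with the larger value of $w$, every mistake at least halves $w$. To compute $w$ efficiently, we choose sets $S_i$ with few free supersets.

Fix $k\in[d]$ and let $N=n^k$. A *block* is a set of $k$ points. For a set $S$ in a complex $\Delta$, let $E(S,g)$ consist of all sequences of $g$ pairwise disjoint blocks that avoid $S$ and whose union with $S$ lies in $\Delta$. We write $S\cup\tau$ for this union and let $e(S,g)=|E(S,g)|$. Then $e(S,0)=1$, and
$$e(S,g)\le e(S,1)^g,\qquad e(S,g+1)=\sum_{\tau\in E(S,g)}e(S\cup\tau,1).\tag{1}$$
Moreover, $e(S,1)$ cannot increase when $S$ grows or $\Delta$ shrinks.

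We call $S$ *terminal* if $e(S,1)=0$. A terminal set has at most $\sum_{i<k}\binom ni\le N$ supersets in $\Delta$.

### 3.2 Sampling terminal sets

The sampler has an integer parameter $D\ge1$ and a real parameter $\lambda\ge16$. It extends a set by up to $D$ blocks at once, using rejection sampling.

**Algorithm 1:** Sampling a terminal set

**Input:** a complex $\Delta$ and a set $S\in\Delta$, by default $S=\emptyset$

1. If $S$ is terminal, return $S$.
2. Choose $g\in[D]$ uniformly at random.
3. Make up to $\lceil\lambda^D\rceil$ attempts. In each, draw $g$ blocks independently and uniformly from $E(S,1)$. Stop at the first sequence that belongs to $E(S,g)$.
4. Add this sequence to $S$. If all attempts failed, add any block of $E(S,1)$ instead. Go to step 1.

For a further integer $R\ge2D$, define
$$h=\left\lfloor\frac d{kD}\right\rfloor+\lfloor4\log_\lambda N\rfloor+1,\qquad T=R^h,\qquad\eta=\frac1{4D\lambda^{D/R}},\qquad\delta=\frac{\eta^h}T.$$
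The next lemma is the core of the upper bound. It says that a complex cannot lose almost all outputs of the sampler $T$ times in a row.

**Lemma 4.** *Let $\Delta_0\supseteq\dots\supseteq\Delta_T$ be complexes on $X$ whose sets have size at most $d$. For some $t<T$, the output of Algorithm 1 on $\Delta_t$ belongs to $\Delta_{t+1}$ with probability at least $\delta$.*

*Proof.* We write $E_t$ and $e_t$ for the quantities belonging to $\Delta_t$. Let $p_t(S)$ be the probability that Algorithm 1, run on $\Delta_t$ from $S$, returns a set in $\Delta_{t+1}$.

For $S\in\Delta_a$, define the *rank* of $(S,a)$ as $\lfloor(d-|S|)/(kD)\rfloor+j$, where $j\ge0$ is the least integer with $e_a(S,1)<\lambda^{j/4}$. Neither summand increases when $S$ or $a$ grows. We prove the following claim by induction on $i$.

*Claim.* If $b-a=R^i$, $S\in\Delta_b$, and $(S,a)$ has rank at most $i$, then $\sum_{a\le t<b}p_t(S)\ge\eta^i$.

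The lemma follows from the claim, since $(\emptyset,0)$ has rank at most $h$.

Let $u=e_a(S,1)$. If $u=0$, then $p_a(S)=1$ and we are done. This covers the case $i=0$. Otherwise $i\ge1$, and for $a\le t\le b$ we set
$$W_t=\max_{0\le g\le D}\;e_t(S,g)\,(\lambda/u)^g.$$
These values are non-increasing in $t$ and lie in $[1,\lambda^D]$ by (1). Split $[a,b]$ into $R$ intervals of equal length. One of them, say $[a',b']$, satisfies $W_{a'}\le\lambda^{D/R}W_{b'}$. Let $g$ attain the maximum in $W_{b'}$. Then
$$e_{b'}(S,g)\ge(u/\lambda)^g,\qquad e_{a'}(S,g)\le\lambda^{D/R}e_{b'}(S,g).\tag{2}$$
If $g<D$, then $R\ge2D$ also gives
$$e_{a'}(S,g+1)\le u\lambda^{-1/2}\,e_{b'}(S,g).\tag{3}$$

Call $\tau\in E_{b'}(S,g)$ *good* if $(S\cup\tau,a')$ has rank at most $i-1$. We show that at least half of these sequences are good. If $g=D$, the first summand of the rank decreases for every $\tau$. If $g<D$, then by (1) and (3) the average of $e_{a'}(S\cup\tau,1)$ over $\tau\in E_{b'}(S,g)$ is at most $u\lambda^{-1/2}$. By Markov's inequality, at least half of the sequences satisfy
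$$e_{a'}(S\cup\tau,1)\le2u\lambda^{-1/2}\le u\lambda^{-1/4}.$$
For these, the second summand decreases.

For every good $\tau$ we have $S\cup\tau\in\Delta_{b'}$, so induction gives
$$\sum_{a'\le t<b'}p_t(S\cup\tau)\ge\eta^{i-1}.\tag{4}$$
If $g=0$, the empty sequence is good and (4) proves the claim.

Now let $g\ge1$ and $a'\le t<b'$. The set $S$ is not terminal in $\Delta_t$, and the sampler chooses our value of $g$ with probability $1/D$. By (2), each attempt succeeds with probability $e_t(S,g)/e_t(S,1)^g\ge\lambda^{-D}$. Hence some attempt succeeds with probability at least $1/2$, and the first successful one is uniform on $E_t(S,g)$. As $E_{b'}(S,g)\subseteq E_t(S,g)\subseteq E_{a'}(S,g)$, we get
$$p_t(S)\ge\frac1{2D\,e_{a'}(S,g)}\sum_{\tau\text{ good}}p_t(S\cup\tau).$$
Summing over $t$ and using (4) and (2) yields
$$\sum_{a'\le t<b'}p_t(S)\ge\frac{e_{b'}(S,g)}{4D\,e_{a'}(S,g)}\,\eta^{i-1}\ge\eta^i.\qquad\square$$

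### 3.3 Efficient algorithms for convex sets and halfspaces

We now combine the two ingredients. The sample $(A,B)$ stores only the points on which a mistake occurred.

**Algorithm 2:** Phased Halving on free sets

**Input:** a consistency test and the parameters $k,D,\lambda,R,K$

1. Let $A=B=\emptyset$.
2. Start a phase by drawing $S_1,\dots,S_K$ independently with Algorithm 1 on $\Delta(A,B)$.
3. While $w(A,B)>0$, receive a point $x$. If $x\in A\cup B$, predict its stored label. Otherwise predict the label that leaves the larger value of $w$. After a mistake, add $x$ with its correct label to $(A,B)$.
4. If fewer than $T$ phases have ended, go to step 2. Otherwise continue as the trivial learner.

**Proposition 5.** *Let $K=\lceil c\,\delta^{-1}\log(N/\delta)\log n\rceil$ for a sufficiently large absolute constant $c$. Then Algorithm 2 makes $\mathcal O(T\log(N/\delta))$ mistakes in expectation.*

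*Proof.* Each phase starts with $w\le KN$. By Lemma 3, it contains at most $\mu=\lfloor\log(KN)\rfloor+1=\mathcal O(\log(N/\delta))$ mistakes.

Condition on the history before a phase. The phase can end with one of at most $(2n+1)^\mu$ samples $(A',B')$. Call such a sample *mild* if the output of Algorithm 1 on the current complex lies in $\Delta(A',B')$ with probability at least $\delta$. The phase can end with $(A',B')$ only if no $S_i$ lies in $\Delta(A',B')$. For a fixed mild sample, this has probability at most $e^{-\delta K}$.

Hence the probability that some phase ends with a mild sample is at most $T(2n+1)^\mu e^{-\delta K}$. As $T\le1/\delta$, this is at most $1/n$ for our choice of $K$.

If all $T$ phases end, then by Lemma 4 one of them ends with a mild sample. So with probability at least $1-1/n$ there are at most $T\mu$ mistakes. There are never more than $n$, and the expectation is at most $T\mu+1$. □

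Balancing the two terms of $h$ gives our main upper bound.

**Theorem 6.** *Consider a consistency test of dimension at most $d$. Let $k\in[d]$ and $D=\lceil\sqrt{d/k}\rceil$. There is a randomised learner that needs $n^{\mathcal O(k)}$ freeness checks and $n^{\mathcal O(k)}$ further time per round, and whose expected number of mistakes is*
$$\mathcal O\big((2D)^{5D+1}\,k\log n\big).$$

*Proof.* If $(2D)^{5D+1}>n$, the trivial learner suffices. Otherwise run Algorithm 2 with $R=2D$ and $\lambda=N^{1/D}\ge32$. Then $h\le5D+1$ and $T\le(2D)^{5D+1}\le n$. Moreover,
$$1/\delta=T(4D)^hN^{h/(2D)}\le T^3N^3\le N^6.$$
Proposition 5 gives the mistake bound, and $K=n^{\mathcal O(k)}$. A run of Algorithm 1 has at most $n+1$ iterations with $\mathcal O(N)$ checks each. Evaluating $w$ takes at most $KN$ checks. □

Together with Proposition 2, we obtain the following.

**Corollary 7.** *Let $(X,\mathcal C)$ be a convexity space on $n$ points.*

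*(a) If $\mathrm{VC}(\mathcal C)\le d$, $k\in[d]$ and $\ell=d/k$, then its convex sets can be learned with $(2\ell)^{\mathcal O(\sqrt\ell)}k\log n$ expected mistakes, using $n^{\mathcal O(k)}$ hull calls and time per round.*

*(b) Its halfspaces can be learned with the same mistake bound for $d=r-1$, using $2^rn^{\mathcal O(k)}$ hull calls and time per round.*

For $k=d$, part (a) recovers the $\mathcal O(d\log n)$ bound of Halving. For $k=1$ it gives a polynomial-time learner for the geodesically convex sets of every weighted graph, since geodesic hulls are computable in polynomial time [15]. Graph convexities satisfy $r\le2\,\mathrm{tw}(G)+1$ [15]. Hence, for geodesic halfspaces, part (b) is fixed-parameter tractable in the treewidth.

If the dimension is constant, almost linearly many calls suffice.

**Theorem 8.** *Fix $d$ and $0<\varepsilon\le1$. For consistency tests of dimension at most $d$, there is a randomised learner with $\mathcal O(\log n)$ expected mistakes that performs $\mathcal O(n^{1+\varepsilon})$ freeness checks over $n$ rounds. The hidden constants depend on $d$ and $\varepsilon$. For convex sets and halfspaces, the same bound holds for the number of hull calls.*

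*Proof.* We may assume $n\ge16$. Let $k=D=1$, $\lambda=n$ and $R=\lceil2(d+5)/\varepsilon\rceil$. Then $h=d+5$, $T$ is a constant, and $1/\delta=\mathcal O(n^{\varepsilon/2})$. Proposition 5 gives the mistake bound, with $K=\mathcal O(n^\varepsilon)$.

As $D=1$, the first attempt of the sampler always succeeds, so drawing one terminal set takes $\mathcal O(n)$ checks. As $k=1$, terminal sets are maximal, so one prediction takes $\mathcal O(K)$ checks. By Proposition 2, each check takes a constant number of hull calls. □

## 4 Lower bounds

All results in this section concern the hull model, and they hold regardless of the learner's other computations. In each construction, sufficiently many late positive examples determine the earlier ones, while the earlier ones reveal little about the future. This principle goes back to Blum's separation of PAC and mistake bound learning [4].

### 4.1 Deterministic learners

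Without randomisation, the exponent in the runtime of Halving is essentially optimal.

**Theorem 9.** *Let $d\ge3$ and $n\ge4M+2$. Suppose that a deterministic learner makes at most $M$ mistakes and at most $Q$ hull calls in the first $n$ rounds, for the convex sets of every $n$-point space of VC dimension at most $d$. Then*
$$Q\ge\frac12\left(\frac n{4M+2}\right)^{d-2}.$$

*Proof.* We may assume that the learner respects the limit $Q$ and outputs predictions on every input. Let $s=d-2$ and $m=2M+1$. Present $m$ distinct uniformly random points with independent uniform labels. Let $Z_t$ be the set of positive points among the first $t$.

When $t$ labels have been revealed, we answer a call $A$ as follows.

- If $|A\setminus Z_t|>s$, we declare $A$ *forbidden* and answer $X$.
- Otherwise let $t'\le t$ be minimal with $|A\setminus Z_{t'}|\le s$. We answer $Z_{t'}\cup A$ if this set contains no forbidden set, and $X$ if it does.

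At the end, let $\mathcal C$ consist of $X$ and all sets $Z_t\cup F$ with $0\le t\le m$ and $|F|\le s$ that contain no forbidden set. This family contains $\emptyset$ and is intersection-closed.

All answers are the true hulls in $\mathcal C$. This is clear in the first case. In the second, every convex set containing $A$ contains $Z_{t'}\cup A$. A set that is forbidden later has more than $s$ points outside $Z_{t'}$, so it is not a subset of $Z_{t'}\cup A$.

Next, suppose that $s+3$ points are shattered. Then $s+2$ of them form a set $A$ with $\sigma(A)\ne X$. Let $t$ be minimal with $|A\setminus Z_t|\le s$. Then $t\ge1$ and $A\setminus Z_{t-1}$ has exactly $s+1$ points. Its hull contains $Z_{t-1}$, and hence the remaining point of $A$. This is a contradiction, so $\mathrm{VC}(\mathcal C)\le d$.

The labels are realisable if $Z_m$ contains no forbidden set. A forbidden set can lie in $Z_m$ only if $s$ specified points, not yet presented at the time of the call, are all presented later. This has probability at most $(m/(n-m))^s\le(2m/n)^s$. The learner makes more than $M$ mistakes with probability $1/2$. If $Q(2m/n)^s<1/2$, some realisable outcome therefore has more than $M$ mistakes, a contradiction. □

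### 4.2 Hidden budgets

Against a randomised learner, the space has to be fixed before the calls are made. We use a random hierarchy of sets with integer parameters $m\ge2$, $D\ge1$, $q\ge2m$ and $\kappa\ge k\ge1$.

Take the complete $m$-ary tree of depth $D$, and assign a set $Y_v$ to each node $v$. Nodes at depth $j<D$ get $mkq^{D-j}$ elements, and leaves get $k$ elements. The root gets a fixed set $Y$. The children of $v$ get uniformly random disjoint subsets of $Y_v$.

Number the leaves $t=0,\dots,m^D-1$ from left to right. We call the elements of $Y_t$ the *secrets* of $t$. Let $t_1,\dots,t_D$ be the base-$m$ digits of $t$, most significant first, and let $v_0,\dots,v_D$ be the path from the root to $t$. Define the complex
$$\Gamma_t=\big\{F_1\cup\dots\cup F_D\;\big|\;F_j\subseteq Y_{v_{j-1}}\text{ and }|F_j|\le2\kappa(m-t_j)\text{ for all }j\big\}.$$
It contains all subsets of $Y$ of size at most $2\kappa$, and its sets have size at most $s=2\kappa mD$. When a digit increases, its budget shrinks, and the budgets of the later digits are renewed on smaller sets.

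The *past at $t$* consists of the sets $Y_v$ for all nodes $v$ on or to the left of the path to $t$. It determines $\Gamma_0,\dots,\Gamma_t$. We call $F\subseteq Y$ *revealing at $t$* if $F\notin\Gamma_t$, but
$$F\setminus(Y_t\cup\dots\cup Y_{t'-1})\in\Gamma_{t'}\qquad\text{for some leaf }t'>t.$$

**Lemma 10.** *Conditioned on the past at $t$, any fixed set $F$ is revealing at $t$ with probability at most $p=mD\,(22mD/q)^\kappa$.*

*Proof.* Suppose that $F$ is revealing, with witness $t'$ and decomposition $F_1\cup\dots\cup F_D\in\Gamma_{t'}$. Let $j$ be the first digit in which $t$ and $t'$ differ, and let $u$ be the ancestor of $t'$ at depth $j$. Let $H_u$ consist of $Y_u$ and the secrets of all leaves after $t$.

The sets $F_i$ with $i>j$ lie in $Y_u$, and all leaves from $t$ to $t'$ lie below $v_{j-1}$. Therefore
$$F\subseteq F_1\cup\dots\cup F_j\cup Y_t\cup(F\cap H_u\cap Y_{v_{j-1}}).$$
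The first $j-1$ budgets of $t$ and $t'$ agree, and the $j$-th budget of $t$ is larger by at least $2\kappa\ge k+\kappa$. As $F\notin\Gamma_t$, it follows that $|F\cap H_u|>\kappa$. The same incl-usion gives $|F\setminus H_u|\le s-2\kappa+k\le s-\kappa$. So in any fixed ordering of $F$, at least $\kappa$ of the first $s$ elements lie in $H_u$.

Now fix $u$, which is one of at most $mD$ right siblings of nodes on the path to $t$. For $i\in[D]$, let $G_i$ be $Y_{v_{i-1}}$ without the sets of $v_i$ and its left siblings. The sets $G_i$ are disjoint, cover $H_u$, and satisfy $|G_i|\ge|Y_{v_{i-1}}|/2$.

By symmetry, given the past, the sets $H_u\cap G_i$ are independent uniformly random subsets of the $G_i$ of fixed sizes. The set of one child of $v_{i-1}$ makes up at most a $1/q$ fraction of $Y_{v_{i-1}}$, and so do all secrets below $v_{i-1}$ together. Thus $|H_u\cap G_i|\le4|G_i|/q$, and any $\kappa$ fixed elements all lie in $H_u$ with probability at most $(4/q)^\kappa$. A union bound gives
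$$mD\binom s\kappa(4/q)^\kappa\le mD\,(8e\,mD/q)^\kappa\le p.\qquad\square$$

### 4.3 General convex sets

We replace each element of $Y$ by a chain, so that every secret requires a binary search.

**Proposition 11.** *Let $L\ge2$ be a power of two. For every randomised learner with at most $1/(4p)$ hull calls in total, there is a space with $mkq^DL$ points and VC dimension at most $2s+2$ on which it makes at least $\frac18m^Dk\log L$ expected mistakes, within $m^Dk\log L$ rounds and for a convex target.*

*Proof.* Let $X=Y\times[L]$. We identify $f:Y\to\{0,\dots,L\}$ with the set $\{(y,i)\mid i\le f(y)\}$ and call $\{y\}\times[L]$ a *column*. Give each secret $y$ an independent uniform height $z(y)\in[L]$, and set $z=0$ elsewhere. Let $z_t$ agree with $z$ on the secrets of the leaves before $t$ and vanish elsewhere.

We say that $f$ has *type $t$* if $f\ge z_t$ and $\{y\mid f(y)>z_t(y)\}\in\Gamma_t$. Let $\mathcal C$ consist of $X$ and all sets that have a type. The intersection of sets of types $t\le t'$ has type $t$, and $\emptyset$ has type $0$. So $(X,\mathcal C)$ is a convexity space. The target is $z$, which has type $m^D-1$.

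*VC dimension.* No point of a shattered set lies in the hull of the others. In particular, its points lie in distinct columns.

Any $s+1$ points outside $z$ in distinct columns have hull $X$. So a shattered set has at most $s+1$ points outside $z$.

Suppose that it has $s+2$ points inside $z$, and let $x$ be one whose leaf is earliest. If a set of type $t$ contains the other $s+1$, then one of them lies in $z_t$, and so does $x$. Thus $x$ lies in their hull, a contradiction. Hence $\mathrm{VC}(\mathcal C)\le2s+2$.

*Hull calls.* For $A\subseteq X$, let $f_A$ be the smallest function whose set contains $A$, and let $F_t(A)=\{y\mid f_A(y)>z_t(y)\}$. Then $\sigma(A)=\max(f_A,z_t)$ for the least $t$ with $F_t(A)\in\Gamma_t$. If there is no such $t$, then $\sigma(A)=X$.

The opponent goes through the leaves in order. In stage $t$, it presents the $k\log L$ points of the binary searches for the heights of the secrets of $t$. Consider a *truncated game*, in which calls during stage $t$ are answered using only the types $0,\dots,t$. If the truncated answer to $A$ differs from $\sigma(A)$, then $F_t(A)$ is revealing at $t$. This is because
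$$F_t(A)\setminus(Y_t\cup\dots\cup Y_{t'-1})\subseteq F_{t'}(A)\qquad\text{for all }t'>t.$$

In stage $t$ of the truncated game, every call $A$ and its set $F_t(A)$ are determined by the past at $t$, the heights up to leaf $t$, and the learner's random bits. The heights and bits carry no information on the rest of the hierarchy. By Lemma 10, the real and the truncated game coincide with probability at least $3/4$.

*Mistakes.* In the truncated game, each label is uniform given everything the learner has seen. With probability at least $1/2$, at least half of the $m^Dk\log L$ predictions are wrong. In the real game, this happens with probability at least $1/4$. By averaging, we can fix the hierarchy and the heights. □

### 4.4 Halfspaces

For halfspaces we use the same hierarchy with random signs and two additional points.

**Proposition 12.** *Let $k=1$. For every randomised learner with at most $1/(8p+8\cdot4^{-\kappa})$ hull calls in total, there is a space with $mq^D+2$ points and Radon number at most $4s+5$ on which it makes at least $m^D/8$ expected mistakes, within $m^D$ rounds and for a halfspace target.*

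*Proof.* Split $Y$ into $Y^+$ and $Y^-$ by independent uniform signs. For a sign $\xi$, let $Z_t^\xi$ be the set of secrets of sign $\xi$ belonging to leaves before $t$. Call $A\subseteq Y$ *$\xi$-safe* if $A\subseteq Y^\xi$, or if $A\setminus Z_t^\xi\in\Gamma_t$ for some $t$. Subsets of $\xi$-safe sets are $\xi$-safe.

Let $X=Y\cup\{o^+,o^-\}$ and
$$\sigma(A)=A\cup\{o^{-\xi}\mid A\cap Y\text{ is not }\xi\text{-safe}\}.$$
This is a hull operator, and the target $Y^+\cup\{o^+\}$ is a halfspace.

A $\xi$-safe set has at most $s$ elements of sign $-\xi$. Among any $4s+5$ points, there are $2s+2$ elements of $Y$ with a common sign $\xi$. If we split them evenly, both hulls contain $o^\xi$. This bounds the Radon number.

In stage $t$, the opponent presents the secret of $t$. In the truncated game, a set counts as $\xi$-safe during stage $t$ only if the second condition holds for a leaf up to $t$. Suppose that this changes the answer to a call $A$. Then for some $\xi$, the set $F=(A\cap Y)\setminus Z_t^\xi$ is not in $\Gamma_t$, and it is revealing at $t$ or contained in $Y^\xi$.

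In the latter case, $F$ has more than $2\kappa$ elements and contains no earlier secret. The learner has therefore seen none of its signs, and this case has probability at most $4^{-\kappa}$. So each call is answered differently with probability at most $2(p+4^{-\kappa})$. We conclude as in Proposition 11. □

Two choices of the parameters give our main lower bound.

**Theorem 13.** *The following statements hold in the hull model.*

*(a) Let $d\ge100k$, and let $n$ be sufficiently large in terms of $d$. Every randomised learner with at most $n^k$ hull calls per round makes*
$$\Omega\big(2^{\sqrt{d/k}/10}\,k\log n\big)$$
*expected mistakes on the convex sets of some space with at most $n$ points and VC dimension at most $d$. The hidden constant is absolute.*

*(b) Fix $c\ge1$ and $0<\varepsilon<1$, and let $n$ be sufficiently large. Every randomised learner with at most $n^c$ hull calls per round makes at least $n^{1-\varepsilon}$ expected mistakes on the convex sets of some space with at most $n$ points and VC dimension $\mathcal O((\log n)^{2+2/\varepsilon})$. The same holds for halfspaces, with the Radon number in place of the VC dimension.*

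*Proof.* Our games have at most $n$ rounds, so the total number of calls is at most $n^{k+1}$ and $n^{c+1}$, respectively.

For (a), take
$$m=2,\qquad D=\lfloor\sqrt{d/k}/10\rfloor,\qquad\kappa=12kD,\qquad q=\lfloor n^{1/(2D)}\rfloor,$$
and let $L$ be the largest power of two that is at most $n^{1/4}$. The space has at most $2kn^{3/4}\le n$ points, and its VC dimension is at most $96kD^2+2\le d$.

For large $n$ we have $44D/q\le n^{-1/(4D)}$, and so $p\le2Dn^{-3k}\le1/(4n^{k+1})$. Proposition 11 gives $\frac182^Dk\log L$ mistakes.

For (b), take $k=1$, $L=2$ and
$$m=\lceil(\log n)^{2/\varepsilon}\rceil,\qquad q=44m\lceil\log n\rceil,\qquad\kappa=\lceil(c+3)\log n\rceil.$$
Let $D$ be maximal with $2mq^D\le n$. Then $D\le\log n$, so $s=\mathcal O((\log n)^{2+2/\varepsilon})$ and $p\le mD2^{-\kappa}\le n^{-c-2}$. Hence Propositions 11 and 12 apply.

Finally, $q=m^{1+\varepsilon/2+o(1)}$ and $q^D=n^{1-o(1)}$. Thus $m^D=n^{1/(1+\varepsilon/2)-o(1)}\ge8n^{1-\varepsilon}$. □

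## 5 Discussion

We state a consequence for sampling, describe the limits of our results, and relate them to earlier work.

*Halving by sampling.* Thiessen and Gärtner [16] suggested sampling almost uniformly from the version space. In the hull model, this is impossible in general. Suppose that polynomially many calls produced a consistent convex set within total variation distance $1/10$ of uniform. With high probability, a majority vote over $\mathcal O(\log n)$ such sets would discard a quarter of the version space on each mistake. This would give $\mathcal O(d\log n)$ expected mistakes, contradicting Theorem 13(b).

*Limits of our results.* The exponents in Corollary 7(a) and Theorem 13(a) differ by a factor of order $\log\ell$. For halfspaces, we proved a lower bound only for polylogarithmic Radon number. Our hard spaces are graph convexity spaces on the complete graph, but the lower bounds rely on access through hull calls. They make no claim about geodesic convexity on an explicitly given graph. Finally, the constants in our upper bounds are large, and we have not optimised them.

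### 5.1 Comparison to oracle-based learning

Theorems 6 and 8 apply to any hypothesis space on a known finite domain with a *weak consistency oracle*, which only reports whether a sample is realisable. One freeness check then takes at most $2^d$ oracle calls. Daskalakis and Golowich [6] showed that such an oracle suffices for efficient PAC learning.

For transductive online learning, Attias et al. [3] achieve optimal mistake bounds with $\mathcal O(n^{d+1})$ calls and show that $\Omega(n)$ calls are necessary. For fixed $d$, Theorem 8 achieves the $\mathcal O(\log n)$ bound of Halving with $\mathcal O(n^{1+\varepsilon})$ calls. It also does not need to know the order of the points.

Assos et al. [2] and Kozachinskiy and Steifer [9] give oracle-based learners whose mistake bounds are exponential in the Littlestone dimension. These bounds are at least of order $n$ already for the convex sets of a path. For empirical risk minimisation oracles, Wu [18] proves a mistake lower bound for transductive learners with polynomially many queries. Li [10] separates deterministic from randomised query complexity for thresholds. These two results are the closest in spirit to Theorems 13(b) and 9, but they concern a different oracle.

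Voting over shattered sets was used by Hanneke [8] for active learning and by Goel et al. [7] for prediction with abstentions. Both works rely on a distribution that generates the points. Lemma 4 allows us to use this idea for arbitrary sequences.

## 6 Conclusion

We have shown that convex sets in any finite convexity space can be learned with $(2d)^{\mathcal O(\sqrt d)}\log n$ expected mistakes and polynomially many hull computations. More generally, we determined the trade-off between hull computations and mistakes for large $n$, up to a logarithmic factor in the exponent. In the hull model, randomisation is necessary for this result, and a mistake bound polynomial in $d$ and $\log n$ is impossible with polynomially many calls. It remains open to close the logarithmic gap, and to decide whether the axiom $S_4$ allows a polynomial-time halfspace learner whose mistake bound is polynomial in $r$ and $\log n$.
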